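# Powered Extrapolation (POWEX): Near-Optimal Local Acceleration with Cycles of Logarithmic Length, for Iterations with Diagonalizable Sectorial Jacobians

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Extrapolation methods are usually run in cycles, and each cycle discards everything except the current iterate. We ask how much speed must be lost in this way. Let $J$ be the Jacobian of a mapping at its fixed point. We assume that $I-J$ is diagonalizable, with eigenvalues satisfying $1/\kappa\le|\lambda|\le2$ and $|\arg\lambda|\le\psi<\pi/2$. Enlarge each eigenvalue to a disc of small fixed relative radius $\sigma$. Let $T$ be the asymptotic number of evaluations that extrapolation without cycling needs to divide the error by $e$, in the worst case over spectra in these discs.

For every $\eta>0$ we construct a scheme whose cycles use $O(\log\kappa)$ evaluations and pass on nothing but the iterate. From every starting value near the fixed point, it reduces the error by a factor $\varepsilon$ in $O\big(T^{1+\eta}(\log(1/\varepsilon)+\log^3\kappa)\big)$ evaluations. The constants depend on $\psi,\sigma,\eta$ and, logarithmically, on the condition number of the eigenvectors. They do not depend on the dimension. The scheme needs bounds on $\psi$ and on that condition number, but no other spectral information.

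The cost is of order $\kappa^{1/2+\eta}$ for the EM algorithm at a nondegenerate interior maximum. It is polylogarithmic in $\kappa$ when all but a bounded number of eigenvalues stay away from zero. In contrast, cycled MPE and RRE, their squared versions, and all continuous schemes of the same kind with $k$ evaluations per cycle need at least order $\kappa/k$ evaluations in the worst case. The results are theoretical, and the constants that we obtain are very large.

## 2 Introduction

Let $F$ be a mapping on an open subset of $\mathbb R^p$, with a fixed point $x^*$ and Jacobian $J$ at $x^*$. The iteration

$$x_{n+1}=F(x_n) \tag{1}$$

is slow when $A=I-J$ has a small eigenvalue. The EM algorithm [3] and the ECM algorithm [13] are standard examples. Minimal polynomial extrapolation (MPE) and reduced rank extrapolation (RRE) accelerate Eq. 1 by combining its iterates [21]. *Pure* extrapolation keeps all the iterates. *Cycling* extrapolates from a few of them and then starts afresh.

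Varadhan and Roland [22] built the SQUAREM methods on cycling. The first reason that they give for this choice ([22], Section 3.5) is that many short cycles should be about as accurate as one pure extrapolation of the same total length. They leave open the rates of convergence of their schemes, the value of squaring at higher order, and the prevention of stagnation and near breakdown.

We show that their premise fails in the worst case for the usual schemes, but is nearly true for a different one. The new scheme, POWEX, applies one extrapolation step many times within a cycle, where squaring applies it twice. It reads a complex steplength from the higher differences of the iterates.

Our main result is Theorem 5.1. It is local, and it assumes that $A$ is diagonalizable with spectrum in a sector of half-angle less than $\pi/2$. It compares POWEX with pure extrapolation *spectrum by spectrum*, with the eigenvalues specified to a fixed relative accuracy. If pure extrapolation costs $T$ per digit, then POWEX costs $O(T^{1+\eta})$ per digit, after an overhead equivalent to polylogarithmically many digits. It therefore exploits gaps, clusters and the shape of a complex spectrum without keeping any record of them.

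Squaring is due to Raydan and Svaiter [18] and was developed for the EM algorithm in [22, 23]. Lepage-Saucier [9] introduced higher powers of a step computed from higher differences, and proved linear convergence in the symmetric case with an unaccelerated bound. Gu [7] proved that repeating a steepest descent step $j$ times gives doubly exponential convergence from almost every start, when a positive definite matrix has fewer than $2j$ distinct eigenvalues. Aiming a step at a dominant component of the error goes back to Lyusternik (see [5]). Recent versions for symmetric problems are in [2, 24].

Another line of work accumulates spectral estimates, or a polynomial, during the run [1, 11, 14, 16]. The closest to ours is Richardson iteration at Leja points [1, 19], which puts each new zero where the current polynomial is largest. POWEX imitates this rule using only the current error. The link between optimal rates and Green's functions is classical [4]. Whether windowed Anderson acceleration achieves a square-root gain is raised as a question in [10]. We know of no earlier bound like Theorem 5.1 for nonsymmetric problems and short cycles that retain only the iterate.

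## 3 Background and Basic Results

### 3.1 The Fixed Point Problem

We make the following assumption.

**(A)** $F$ is differentiable at $x^*$, and $A=I-J=S\,\mathrm{diag}(\lambda_1,\dots,\lambda_p)S^{-1}$. For some $\kappa\ge3$ and $0\le\psi<\pi/2$, the spectrum $\Lambda$ of $A$ satisfies

$$1/\kappa\le|\lambda|\le2,\qquad|\arg\lambda|\le\psi\qquad(\lambda\in\Lambda). \tag{2}$$

Let $\|\cdot\|$ be the Euclidean norm on $\mathbb C^p$, and let $\chi=\|S\|\|S^{-1}\|$. Scale $S$ so that $\|S^{-1}\|=1$, and put $|u|_*=\|S^{-1}u\|$. Then

$$|u|_*\le\|u\|\le\chi|u|_*, \tag{3}$$

and the spectral projections of $A$ are orthogonal for $|\cdot|_*$. This norm is used only in the proofs.

### 3.2 The Rate of Pure Extrapolation

Suppose that $F$ is affine, and write $e_0=x_0-x^*$. Any method that makes $N$ evaluations of $F$ and forms real affine combinations produces an error $P(A)e_0$, where $P$ is real, $\deg P\le N$ and $P(0)=1$.

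Let $E\subset\mathbb C$ be a finite union of nondegenerate continua, symmetric about the real axis. Suppose that $0$ belongs to the component $\Omega$ of its complement, on the Riemann sphere, that contains $\infty$. Let $g_\Omega(\cdot,\cdot)$ be the Green's function of $\Omega$, and define

$$g(E)=g_\Omega(0,\infty).$$

We use the standard properties of Green's functions and harmonic measure found in [17]. The minimum of $\max_E|P|$ over the above polynomials is $\exp(-(g(E)+o(1))N)$ [4]. Since pure RRE minimizes the residual, it attains this rate for diagonalizable matrices with spectrum in $E$. The following classical fact says that no extrapolation method can guarantee more.

**Lemma 3.1.** *For every $N$ there are a real normal matrix $A$ with spectrum in $E$ and a vector $e_0\ne0$ such that $\|P(A)e_0\|\ge e^{-g(E)N}\|e_0\|$ for all real $P$ with $\deg P\le N$ and $P(0)=1$. In particular, $\max_E|P|\ge e^{-g(E)N}$.*

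*Proof.* Let $\omega$ be the harmonic measure of $\Omega$ at $0$. The function $\log|P|-Ng_\Omega(\cdot,\infty)$ is subharmonic and bounded above in $\Omega$. Hence

$$-Ng(E)\le\int\log|P|\,d\omega\le\tfrac12\log\int|P|^2d\omega .$$

By Carathéodory's theorem, some finitely supported probability measure on $E$ has the same moments $\int z^i\bar z^j\,d\omega$ for $i,j\le N$. For each atom $z$, give $A$ the $2\times2$ block representing multiplication by $z$. Give $e_0$ a component in that block whose squared norm is the mass of the atom. □

Pure extrapolation terminates on a finite spectrum, so we make the comparison at a fixed resolution. For $0<\sigma\le\frac12\cos\psi$, define

$$\Lambda_\sigma=\bigcup_{\lambda\in\Lambda}\{z:|z-\lambda|\le\sigma|\lambda|\},\qquad g=g(\Lambda_\sigma),\qquad T=1/g. \tag{4}$$

The set $\Lambda_\sigma$ lies in the disc $|z|\le3$ and in the sector

$$\Sigma=\{z:\operatorname{Re}z\ge a|z|\},\qquad a=\tfrac13\cos\psi .$$

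**Lemma 3.2.** *Let $\gamma(\phi)=\pi/(2\pi-2\phi)$ and $\psi_\sigma=\psi+\arcsin2\sigma$. Then*

$$\frac{\sigma}{11\kappa}\le\frac1{11}\Big(\frac\sigma\kappa\Big)^{\gamma(\psi_\sigma)}\le g\le\log\frac1\sigma .$$

*Proof.* The first inequality holds because $\psi_\sigma\le\pi/2$. The last follows by comparison with one of the discs in Eq. 4.

For the middle inequality, let $z_0=\sigma/\kappa$. Then $\Lambda_\sigma$ lies in the wedge $|\arg(z-z_0)|\le\psi_\sigma$. Outside this wedge, $\operatorname{Re}(z_0-z)^{\gamma(\psi_\sigma)}$ is harmonic. It vanishes on the sides of the wedge and is at most $7$ on $|z|=6$. On that circle $g_\Omega(z,\infty)\ge\log2$. The maximum principle gives $g\ge z_0^{\gamma(\psi_\sigma)}(\log2)/7$. □

### 3.3 Cycling and Powering

The forward differences at $x$ are

$$\Delta^jx=\sum_{i=0}^j(-1)^{j-i}\binom jiF^i(x).$$

For a polynomial $q$ with coefficients $q_j$, we write $q(\Delta)x=\sum_jq_j\Delta^jx$. Products of expressions in $\Delta$ are always expanded as polynomials first. Computing $q(\Delta)x$ takes $\deg q$ evaluations of $F$.

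In this notation a first order one-step scheme is $(1-\alpha\Delta)x$, and its square is $(1-\alpha\Delta)^2x$. Once $m$ differences are available, powers up to degree $m$ need no further evaluations.

## 4 Limitations of Continuous Cycled Schemes

Let $F$ be affine, with $A$ real and diagonal. Consider a scheme with $k$ evaluations per cycle, whose coefficients are computed from ratios of inner products of differences. A cycle maps the error $e$ to $P_u(A)e$, where $\deg P_u\le k$ and $P_u(0)=1$. The real polynomial $P_u$ depends only on the weights $u_i=e_i^2/\|e\|^2$. We call the scheme *continuous* if the functions

$$f_i(u)=u_iP_u(\lambda_i)^2$$

are continuous on the simplex of weights.

The first order schemes of [22], without the restart test, are continuous. So are MPE and RRE of any order $q$. Their polynomials minimize $\sum u_i\lambda_iP(\lambda_i)^2$ and $\sum u_i\lambda_i^2P(\lambda_i)^2$, respectively, and we take the minimizer of least degree. Near a weight vector with at least $q$ positive entries, the minimizer is unique and varies continuously. As any other weight vector is approached, the minimum tends to zero. The zeros of these polynomials lie between the extreme eigenvalues, so the polynomials are uniformly bounded on the spectrum. The squared schemes are therefore continuous as well.

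**Theorem 4.1.** *For every continuous scheme with $k$ evaluations per cycle, there are a diagonal $A$ of order $k+1$, with spectrum in $[1/\kappa,1]$, and an error $e_0\ne0$ such that*

$$\|e_n\|\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^{k^2n}\|e_0\|\qquad(n\ge0).$$

*Reducing this error by a factor $\varepsilon$ takes at least $\frac{\kappa-1}{2k}\log\frac1\varepsilon$ evaluations.*

*Proof.* Take as eigenvalues the $k+1$ extremal points of the Chebyshev polynomial $T_k$, transferred to $[1/\kappa,1]$. By Chebyshev's alternation argument and the inequality $\cosh kx\le(\cosh x)^{k^2}$,

$$\max_i|P_u(\lambda_i)|\ge T_k\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-1}\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^{k^2}. \tag{5}$$

We use an equilibrium argument of the kind introduced by Nash [15]. For small $\delta>0$, restrict the simplex to $u_i\ge\delta$. There the functions $\pi_i=f_i/u_i$ are continuous. By Brouwer's theorem, some $u$ equals the projection of $u+\pi(u)$ onto this set. This $u$ maximizes $\sum\pi_i(u)u_i'$ over all $u'$ in the set. Hence $\pi_i(u)=\rho^2$ whenever $u_i>\delta$, where $\rho$ is the left side of Eq. 5.

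Some $u_i$ is at least $1/(k+1)$, so $\rho$ stays bounded as $\delta\to0$. Passing to a convergent subsequence gives $f_i(u)=\rho^2u_i$ for every $i$, with $\rho$ at least the right side of Eq. 5. An error with these weights keeps them, and each cycle multiplies its norm by $\rho$. □

For restarted conjugate gradients, such slow orbits are classical [6]. The example is an EM algorithm. If $z_i\sim N(x_i,1)$ is missing and $y_i\mid z_i\sim N(z_i,1/\lambda_i-1)$ is observed, the EM step is $x_i\mapsto x_i+\lambda_i(y_i-x_i)$. Pure extrapolation solves all such problems with order $\sqrt\kappa$ evaluations per digit. To match this, a continuous scheme needs cycles whose length is at least of order $\sqrt\kappa$.

## 5 Powered Methods

### 5.1 Description of the Scheme

POWEX has two parameters, a tolerance $\tau>0$ and a positive even integer $L$. It stops if $F(x_n)=x_n$. Otherwise, the cycle starting at $x=x_n$ is as follows.

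1. Compute $d_i=\|\Delta^{iL}x\|$ for $i=1,2,\dots$, until reaching the first $i\ge1$ for which
$$d_i\,d_{i+2}\le e^{2\tau L}d_{i+1}^2. \tag{6}$$
The cycle has now used $m=(i+2)L$ evaluations.

2. Among the $2L$ complex roots of $\alpha^{2L}=d_i/d_{i+2}$, choose one that maximizes
$$\|(1+\alpha\Delta)^{2L}\Delta^{iL}x\|. \tag{7}$$

3. Set
$$x_{n+1}=\big(1-2(\operatorname{Re}\alpha)\Delta+|\alpha|^2\Delta^2\big)^{m/2}x. \tag{8}$$

Steps 2 and 3 need no new evaluations. Step 1 waits until the norms of the differences are nearly geometric, and their ratio gives the modulus of the steplength. Step 2 finds its argument by asking which reversed step amplifies the differences most. Eq. 8 is a power of a real second order one-step scheme. The two discrete choices make the scheme discontinuous, so Theorem 4.1 does not apply to it.

### 5.2 The Main Result

**Theorem 5.1.** *Fix $0\le\psi<\pi/2$, $0<\sigma\le\frac12\cos\psi$ and $0<\eta\le1$. There are positive constants $\tau,c_0,C$, depending only on $\psi,\sigma,\eta$, with the following property.*

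*Assume (A), and let $L$ be a positive even integer such that*

$$e^{\tau L}\ge8\chi(2L+1). \tag{9}$$

*Put $R=\exp(CL\log^3\kappa)$. Let $r>0$ be such that $F(y)$ is defined and*

$$\|F(y)-x^*-J(y-x^*)\|\le\|y-x^*\|/R\qquad\text{whenever }\|y-x^*\|\le r. \tag{10}$$

*Then POWEX is well defined from every $x_0$ with $\|x_0-x^*\|\le r/R$. Each cycle uses at most $CL\log\kappa$ evaluations. If $N_n$ is the number of evaluations in the first $n$ cycles, and $g$ is given by Eq. 4, then*

$$\|x_n-x^*\|\le R\,\exp\big(-c_0\,g^{1+\eta}N_n\big)\,\|x_0-x^*\|. \tag{11}$$

Differentiability at $x^*$ guarantees that a suitable $r$ exists. When $F$ is affine, every starting value is allowed. Eq. 9 can be met with $L=O(1+\log\chi)$. Since $g\le\log(1/\sigma)$, Eq. 11 shows that a reduction by a factor $\varepsilon$ costs

$$O\big(T^{1+\eta}(\log(1/\varepsilon)+L\log^3\kappa)\big) \tag{12}$$

evaluations.

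The proof has three parts. Section 5.3 shows that each cycle puts its zeros near eigenvalues that carry a non-negligible part of the error. Section 5.4 builds a potential that majorizes the effect of the cycles, and estimates its minimum. Section 5.5 shows that the error is governed by this *minimum*.

### 5.3 Stability of a Single Cycle

Define

$$\delta=7\sqrt\tau,\qquad k=L\Big(3+\Big\lceil\frac{\log2\kappa}{2\tau}\Big\rceil\Big),$$

and assume that $\delta\le1/3$. The next lemma shows in particular that a cycle ends and cannot break down.

**Lemma 5.2.** *Assume (A) and Eq. 9. Let $e=x-x^*\ne0$ and $\zeta\le(30\kappa^2)^{-k}$. Suppose that*

$$|F(y)-x^*-J(y-x^*)|_*\le\zeta|y-x^*|_*\qquad\text{whenever }|y-x^*|_*\le4^k|e|_*. \tag{13}$$

*Then the cycle at $x$ is well defined, and $m\le k$. Let $e'$ be the new error, let $\beta=-1/\alpha$, and let $\Pi$ be the spectral projection for the eigenvalues with $|\lambda/\beta-1|\le\delta$. Then*

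$$|\Pi e|_*\ge(6\kappa)^{-k}|e|_*, \tag{14}$$

$$\big|e'-[(I-A/\beta)(I-A/\bar\beta)]^{m/2}e\big|_*\le\zeta(11\kappa)^k|e|_*, \tag{15}$$

$$|e'|_*\le(5\kappa)^k|e|_*. \tag{16}$$

*Proof.* The matrix $J$ has $*$-norm at most $3$. By induction, for $j\le k$,

$$|F^j(x)-x^*|_*\le4^j|e|_*,\qquad|F^j(x)-x^*-J^je|_*\le\zeta(4^j-3^j)|e|_* .$$

Consequently,

$$|\Delta^jx-(-A)^je|_*\le\zeta5^j|e|_*\qquad(1\le j\le k). \tag{17}$$

Let $a_i=|A^{iL}e|_*$. For $L\le iL\le k$ we have $a_i\ge\kappa^{-k}|e|_*$, so Eqs. 3 and 17 give

$$a_i/2\le d_i\le2\chi a_i. \tag{18}$$

Since $4\chi\le e^{\tau L}$, the ratios $d_{i+1}/d_i$ lie between $e^{-\tau L}\kappa^{-L}$ and $e^{\tau L}2^L$. Each failure of Eq. 6 multiplies the ratio by more than $e^{2\tau L}$. There are therefore fewer than $1+(\log2\kappa)/(2\tau)$ failures, and $m\le k$.

From now on, $i$ is the accepted index. Eq. 18 gives $0<|\alpha|\le2\kappa$. Expanding Eq. 8, and using Eq. 17 with $1+5|\alpha|\le11\kappa$, proves Eq. 15. Eq. 16 follows because $|1-\lambda/\beta|\le1+4\kappa$ on $\Lambda$.

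It remains to prove Eq. 14. Multiply the vector in Eq. 7 by $(\alpha/|\alpha|)^{-L}$ and average over the $2L$ roots. Only the middle binomial term survives. By Eq. 6, the maximum in Eq. 7 is thus at least

$$\binom{2L}L|\alpha|^Ld_{i+1}\ge\frac{4^L}{2L+1}\,e^{-\tau L}d_i .$$

Put $v=4^{-L}(I+A/\beta)^{2L}A^{iL}e$. Eqs. 3, 9, 17 and 18 give

$$|v|_*\ge4e^{-2\tau L}a_i-\zeta(11\kappa^2)^ka_i\ge3e^{-2\tau L}a_i,$$

where we used $(11/30)^k\le e^{-k}\le e^{-2\tau L}$.

If $|y-1|>\delta$, then $|y-1|\ge\frac\delta2\max(1,|y|)$. By the parallelogram law,

$$\Big|\frac{1+y}2\Big|^{2L}\le\Big(1-\frac{\delta^2}{16}\Big)^L\max(1,|y|)^{2L}\le e^{-3\tau L}(1+|y|^{2L}).$$

Taking $y=\lambda/\beta$, and using Eqs. 18 and 9, we obtain

$$|(I-\Pi)v|_*\le e^{-3\tau L}(a_i+|\alpha|^{2L}a_{i+2})\le e^{-3\tau L}(1+4\chi)a_i\le e^{-2\tau L}a_i .$$

Hence $|\Pi v|_*\ge e^{-2\tau L}a_i\ge(3\kappa)^{-k}|e|_*$. On the other hand, $|\Pi v|_*\le2^k|\Pi e|_*$. This proves Eq. 14. □

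### 5.4 A Majorizing Potential

Lemma 5.2 locates an eigenvalue only to a fixed relative accuracy, whereas $g$ may be as small as a power of $1/\kappa$. The location error therefore cannot be treated as a small perturbation of the rate. We absorb it by slightly reducing the weight of each zero and adding fictitious zeros on the negative axis.

Let

$$U(z)=\int_1^2\log|1+z/v|\,dv .$$

This function is continuous on $\mathbb C$, harmonic off $[-2,-1]$, and zero at $0$. For $z\in\Sigma$ we have $|1+z|\ge1+a|z|$. Concavity of the logarithm gives

$$\log|1+z|\ge a\log(1+|z|),\qquad U(z)\ge\tfrac a2\log(1+|z|)\qquad(z\in\Sigma). \tag{19}$$

The ratio $U(-\rho)/\log(1+\rho)$ is continuous for $\rho>0$ and has finite limits at $0$ and $\infty$. So there is an absolute constant $C_0>0$ such that

$$U(-\rho)\ge-C_0\log(1+\rho)\qquad(\rho\ge0). \tag{20}$$

We now fix the constants. Put $B=4/a$ and

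$$\Phi=\sup_{z\in\mathbb C}\int_1^2\log\frac{3+10/|z+v|}{\sigma}\,dv<\infty .$$

Choose $\theta\in(0,1)$ such that

$$\theta(a+BC_0)\le\frac a2,\qquad B\theta\Big(1+\frac1\eta\Big)\le\frac a{8\Phi}. \tag{21}$$

Then choose $\tau$ so small that $w=5\delta=35\sqrt\tau$ satisfies

$$w\le\sigma,\qquad12w\le\theta\,9^{-1/\theta}. \tag{22}$$

These choices depend only on $\psi,\sigma,\eta$, and they imply $w<1/100$.

For $c\in\Lambda$, let $D_c=\{z:|z-c|\le w|c|\}$. This disc lies in $\Sigma$. Define

$$\ell_c(z)=\log\max(|1-z/c|,w),\qquad G_c(z)=\frac{1-\theta}2\big(\ell_c(z)+\ell_{\bar c}(z)\big)+B\theta\,U(z/|c|).$$

The function $G_c$ is continuous, invariant under conjugation, and tends to $+\infty$ at infinity. It is harmonic off $\partial D_c\cup\partial D_{\bar c}\cup[-2|c|,-|c|]$, and $G_c(0)=0$. By Eqs. 19–21,

$$G_c(z)\ge\log w\quad(z\in\Sigma),\qquad G_c(-\rho)\ge\tfrac a2\log(1+\rho/|c|)\quad(\rho\ge0). \tag{23}$$

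**Lemma 5.3.** *Let $c,c'\in\Lambda$. For every $\beta\in D_c$ and all $\lambda,z\in D_{c'}$,*

$$\tfrac12\log\big|(1-\lambda/\beta)(1-\lambda/\bar\beta)\big|\le G_c(z).$$

*Proof.* Put $y=z/c$ and $d=\max(|1-y|,w)$. Since $\lambda/\beta=y(\lambda/z)(c/\beta)$,

$$|\lambda/\beta-y|\le\Big(\frac{1+w}{(1-w)^2}-1\Big)|y|\le4w|y| .$$

Therefore,

$$\log|1-\lambda/\beta|-(1-\theta)\ell_c(z)\le\theta\log d+\log(1+4w|y|/d). \tag{24}$$

Let $d_0=9^{-1/\theta}$. If $d\le d_0$, then $|y|\le2$, and the right side is at most $-\log9+\log9=0$.

If $d>d_0$, then $1+|y|\le2+d\le3d/d_0$. By Eq. 22,

$$\frac{4w|y|}d\le\frac{12w}{d_0}\,\frac{|y|}{1+|y|}\le\theta\log(1+|y|).$$

Also $d\le1+|y|$. In both cases the right side of Eq. 24 is at most $2\theta\log(1+|y|)$, which is at most $B\theta\,U(z/|c|)$ by Eq. 19. The same argument applies to $\bar\beta$ and $\bar c$. Averaging the two bounds proves the lemma. □

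**Lemma 5.4.** *There is a constant $c_*>0$, depending only on $\psi,\sigma,\eta$, with the following property. Let $q\ge1$, let $c_1,\dots,c_q\in\Lambda$, and let $m_1,\dots,m_q>0$ have sum $N$. Then $V=\sum m_nG_{c_n}$ satisfies*

$$\min_{\mathbb C}V\le-c_*\,g^{1+\eta}N,$$

*and its minimum is attained in one of the discs $D_{c_n}$.*

*Proof.* The minimum $\mu$ exists, and $\mu\le V(0)=0$. Number the points so that $b_n=|c_n|$ is nondecreasing, and put $S_n=m_1+\dots+m_n$.

Let $E\subset\Lambda_\sigma$ be the union of the closed discs of radius $\sigma b_n$ about $c_n$ and $\bar c_n$. Let $\Omega$ be the component of its complement that contains $\infty$. It contains the closed left half-plane, and $g_\Omega(0,\infty)\ge g$. Define

$$\varphi_n(z)=\int_1^2g_\Omega(z,-vb_n)\,dv,\qquad h_n=\varphi_n(0)>0.$$

Each $\varphi_n$ is continuous and nonnegative, and vanishes on $\partial\Omega$. The sum $\varphi_n(z)+U(z/b_n)$ is harmonic in $\Omega\setminus\{\infty\}$, because the logarithmic singularities cancel.

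We need two bounds. For $y=-vb_n$ we have $|y-c_n|\le3b_n$. Comparison with the exterior of the single disc about $c_n$ gives

$$g_\Omega(z,y)\le\log\left|\frac{(z-c_n)\overline{(y-c_n)}-\sigma^2b_n^2}{\sigma b_n(z-y)}\right|\le\log\frac{3+10b_n/|z-y|}\sigma .$$

Hence $\varphi_n\le\Phi$. Next, $g_\Omega(0,\cdot)$ is positive and harmonic on the complement, in the sphere, of $\Sigma\cap\{|z|\le2b_q\}$. After scaling by $b_q$, this domain depends only on $a$. Harnack's inequality on the compact set $[-2b_q,-b_q]\cup\{\infty\}$ gives

$$h_q\ge c_Hg, \tag{25}$$

with $c_H>0$ depending only on $a$.

Choose $i$ to maximize $S_ih_i^{1+\eta}$. (This is a discrete form of the selection of Pólya peaks in function theory.) Then $h_n\le h_i(S_i/S_n)^{1/(1+\eta)}$ for every $n$, so

$$\sum_{n\le i}m_nh_n\le h_i\int_0^{S_i}(S_i/v)^{1/(1+\eta)}dv=\Big(1+\frac1\eta\Big)S_ih_i. \tag{26}$$

Now consider

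$$W=V-\mu+B\theta\sum_{n\le i}m_n\varphi_n-\frac{aS_i}{4\Phi}\,\varphi_i$$

on the finite part of $\Omega$, with the ray $(-\infty,-b_i]$ removed. It is harmonic there. Indeed, the circles $\partial D_{c_n}$ and $\partial D_{\bar c_n}$ lie in $E$. The singularities of $V$ on the segments with $n\le i$ are cancelled by the sum. Its other segments, and the segment belonging to the last term, lie on the ray.

On $\partial\Omega$ we have $W=V-\mu\ge0$. On the ray, Eq. 23 gives $V\ge\frac a2S_i\log2\ge aS_i/4$, so again $W\ge0$. At infinity $W\to+\infty$. The minimum principle yields $W(0)\ge0$. With Eqs. 21 and 26, this gives

$$-\mu\ge\frac a{8\Phi}S_ih_i\ge\frac a{8\Phi^{1+\eta}}S_ih_i^{1+\eta}\ge\frac a{8\Phi^{1+\eta}}Nh_q^{1+\eta}.$$

Eq. 25 now proves the estimate.

In particular $\mu<0$. By Eq. 23, no minimizer lies on the nonpositive real axis. Take a minimizer of largest modulus. The function $V$ cannot be harmonic near it, since it would then be constant nearby. So this minimizer lies on some $\partial D_{c_n}$ or $\partial D_{\bar c_n}$. In the second case, take its conjugate. □

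### 5.5 Convergence

Choose a maximal subset $\mathcal C\subset\Lambda$ whose principal logarithms are at mutual distance at least $\delta/2$. By Eq. 2, it has $M=O(\delta^{-2}\log\kappa)$ elements, regardless of $p$. Every $\lambda\in\Lambda$ satisfies $|\lambda/c-1|\le\delta$ for some $c\in\mathcal C$. Set

$$H=(30\kappa^2/w)^k,\qquad\nu=\min(1,c_*g^{1+\eta}),\qquad\zeta=\tfrac12\nu H^{-M-1}. \tag{27}$$

Consider consecutive cycles that satisfy Eq. 13 with this $\zeta$. Denote their errors, lengths and zeros by $e_n$, $m_n$ and $\beta_n$. By Eq. 14, some eigenvalue satisfies $|\lambda/\beta_n-1|\le\delta$. Choose $c_n\in\mathcal C$ with $|\lambda/c_n-1|\le\delta$, and call it the *label* of cycle $n$.

Then $|\beta_n/c_n-1|\le3\delta$. Thus $D_{c_n}$ contains $\beta_n$ and every point $z$ with $|z/\beta_n-1|\le\delta$. Writing $\Pi_c$ for the spectral projection belonging to $D_c$, we have

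$$|e_n|_*\le(6\kappa)^k|\Pi_{c_n}e_n|_*. \tag{28}$$

For $s\le t$, define

$$V_{s,t}(z)=\sum_{s\le n<t}\big(m_nG_{c_n}(z)+\nu\big).$$

The next proof removes one label at a time. In this it resembles Robinson's analysis of fictitious play [20].

**Lemma 5.5.** *If cycles $s,\dots,t-1$ have at most $q$ distinct labels, then*

$$|e_t|_*\le H^q\exp\big(\min_{\mathbb C}V_{s,t}\big)\,|e_s|_* .$$

*Proof.* We use induction on $t-s$. The case $t=s$ is trivial, so let $t>s$. By Lemma 5.4, $V_{s,t}$ attains its minimum at a point $z\in D_c$, where $c$ is the label of one of these cycles. Let $n<t$ be the last cycle with that label.

For $s\le j\le n$, put

$$y_j=e^{-V_{s,j}(z)}\,|\Pi_ce_j|_*/|e_s|_* .$$

By Eq. 15 and Lemma 5.3,

$$|\Pi_ce_{j+1}|_*\le e^{m_jG_{c_j}(z)}|\Pi_ce_j|_*+\zeta(11\kappa)^k|e_j|_* .$$

The induction hypothesis gives $|e_j|_*\le H^Me^{V_{s,j}(z)}|e_s|_*$, and Eq. 23 gives $e^{-m_jG_{c_j}(z)}\le w^{-k}$. Therefore, for $s\le j<n$,

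$$y_{j+1}\le e^{-\nu}y_j+\zeta H^{M+1}=e^{-\nu}y_j+\nu/2 .$$

Since $y_s\le1$ and $e^{-\nu}+\nu/2\le1$, we obtain $y_n\le1$. Eqs. 16, 28 and 23 now yield

$$|e_{n+1}|_*\le(30\kappa^2)^ke^{V_{s,n}(z)}|e_s|_*\le He^{V_{s,n+1}(z)}|e_s|_* .$$

Cycles $n+1,\dots,t-1$ do not use the label $c$. Applying the induction hypothesis to them gives

$$|e_t|_*\le H^{q-1}e^{V_{n+1,t}(z)}|e_{n+1}|_*\le H^qe^{V_{s,t}(z)}|e_s|_* .$$

This is the assertion, by the choice of $z$. □

*Proof of Theorem 5.1.* Take $\tau$ as in Eq. 22. With constants depending only on $\psi,\sigma,\eta$, we have

$$k=O(L\log\kappa),\qquad M=O(\log\kappa),\qquad\log H=O(L\log^2\kappa).$$

Lemma 3.2 gives $\log(1/\nu)=O(\log\kappa)$, and Eq. 9 gives $\log\chi\le L$. We can therefore choose $C$ so that $k\le CL\log\kappa$ and

$$R\ge\chi\max(1/\zeta,\;4^kH^M).$$

Then Eqs. 3 and 10 imply Eq. 13 at every iterate satisfying $|e_n|_*\le H^M|e_0|_*$.

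Suppose that this bound holds for the nonzero errors $e_0,\dots,e_{n-1}$. By Lemma 5.2, the first $n$ cycles are well defined and have length at most $k$. Since $n\le N_n/2$, Lemmas 5.4 and 5.5 give

$$|e_n|_*\le H^M\exp\big(-c_*g^{1+\eta}N_n+\nu n\big)|e_0|_*\le H^M\exp\big(-\tfrac12c_*g^{1+\eta}N_n\big)|e_0|_* .$$

This continues the induction. By Eq. 17 with $j=1$, the scheme can stop only at $x^*$. Finally, Eq. 3 gives Eq. 11 with $c_0=c_*/2$. □

## 6 Description of Three Applications

The first two applications use the following consequence of the theorem.

**Corollary 6.1.** *Let $0\le\psi<\pi/2$ and $\eta>0$. The constants in Theorem 5.1 can be chosen so that, under its hypotheses, POWEX reduces the error by a factor $\varepsilon\le1/2$ in*

$$O\big(L\,\kappa^{\gamma(\psi)+\eta}\log(1/\varepsilon)\big),\qquad\gamma(\psi)=\frac\pi{2(\pi-\psi)}<1,$$

*evaluations. The implied constant depends only on $\psi$ and $\eta$. No extrapolation method of the kind in Section 3.2 has a dimension-free bound of this form, for all normal matrices satisfying Eq. 2, with an exponent smaller than $\gamma(\psi)$.*

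*Proof.* For the upper bound, use Eq. 12 and Lemma 3.2, with $\sigma$ and the $\eta$ of Theorem 5.1 sufficiently small. The factor $\log^3\kappa$ is absorbed into the power of $\kappa$.

For the lower bound, let $E$ be the lens bounded by the two circular arcs that join $1/\kappa$ to $1$ at angle $\psi$ to that segment. Its points satisfy Eq. 2. The map $z\mapsto((z-1/\kappa)/(z-1))^{\gamma(\psi)}$ takes its exterior onto the right half-plane. It sends $\infty$ to $1$ and $0$ to $\kappa^{-\gamma(\psi)}$. Hence $g(E)=2\operatorname{artanh}\kappa^{-\gamma(\psi)}$, and Lemma 3.1 applies. □

### 6.1 The EM Algorithm

At a regular interior maximum with $I_{obs}$ positive definite, $A=I_{comp}^{-1}I_{obs}$ and $I_{obs}\preceq I_{comp}$ [3]. This matrix is self-adjoint for the inner product defined by $I_{comp}$. Thus (A) holds with

$$\psi=0,\qquad\kappa=\max\big(3,(1-\rho(J))^{-1}\big),\qquad\chi=\sqrt{\operatorname{cond}(I_{comp})}.$$

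The local cost of POWEX is $O(L\kappa^{1/2+\eta}\log(1/\varepsilon))$, and the exponent $1/2$ cannot be lowered.

The experiments in [22] show that SQUAREM is sensitive to parameter transformations. A smooth change of parameters with nonsingular derivative replaces $A$ by a similar matrix. In Eq. 12 it affects only $L$, which grows logarithmically with $\chi$. It may also change the neighborhood of convergence.

### 6.2 The ECM Algorithm

At a maximum of the same kind, suppose that the M step is replaced by successive maximizations over $q$ blocks of parameters. Write $I_{comp}=K+D+K^T$, where $D$ is block diagonal and $K$ is strictly block lower triangular. Linearizing the conditional maximizations gives $A=(D+K)^{-1}I_{obs}$ (compare [12]). Its eigenvalues may be complex.

For an eigenvector $v$,

$$\lambda=\frac{v^*I_{obs}v}{v^*(D+K)v}.$$

The denominator has real part $\frac12(v^*I_{comp}v+v^*Dv)$. Put $n_i^2=v_i^*D_iv_i$. By the Cauchy–Schwarz inequality, the imaginary part of the denominator has modulus at most

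$$\sum_{i>j}n_in_j\le\tfrac12(q-1)\,v^*Dv .$$

Hence $|\lambda|\le2$ and $|\arg\lambda|\le\arctan(q-1)$. Whenever $A$ is diagonalizable, Corollary 6.1 applies with $\kappa=\max(3,1/\min|\lambda|)$. For two blocks the cost is $O(L\kappa^{2/3+\eta}\log(1/\varepsilon))$. For any fixed number of blocks, the exponent can be taken below $1$.

### 6.3 Problems with a Few Slow Eigenvalues

Assume (A), and suppose that all but $s$ of the distinct eigenvalues have modulus at least $b$, where $0<b\le1$. We claim that

$$T=O\big(b^{-1}\log^s\kappa\big), \tag{29}$$

with a constant depending only on $\psi$ and $s$. The construction uses nested steps of different sizes, as in [8].

Let $E_1,\dots,E_s$ be the discs of Eq. 4 about the exceptional eigenvalues, in order of nondecreasing modulus. Let $E_{s+1}$ be the union of the other discs. Put $r_i=\max_{E_i}|z|$ for $i\le s$, and $r_{s+1}=3$. For $z\in\Sigma$ with $|z|\le r_i$,

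$$|1-az/r_i|^2\le1-a^2|z|/r_i .$$

The factor $1-az/r_i$ therefore has modulus at most $1$ on the earlier sets. On $E_i$ we have $|z|/r_i\ge1/3$ if $i\le s$, and $|z|/r_i\ge b/6$ if $i=s+1$. On all of $\Lambda_\sigma$ the factor has modulus at most $1+3\kappa$.

Choose successively $n_i=\lceil C'(1+\log\kappa\sum_{j<i}n_j)\rceil$, with $C'$ replaced by $C'/b$ when $i=s+1$. For $C'$ large enough, $\prod(1-az/r_i)^{n_i}$ has modulus at most $1/e$ on $\Lambda_\sigma$. By Lemma 3.1, $T$ is at most the degree of this polynomial, which proves Eq. 29.

For fixed $s$, $b$ and $L$, Eq. 12 is thus polylogarithmic in $\kappa$. POWEX achieves this without being given $s$ or $b$. For fixed $k$, the example in Theorem 4.1 has only one slow eigenvalue, and a continuous scheme still needs at least order $\kappa$ evaluations on it.

## 7 Discussion

Cycling discards the earlier iterates, but it does not discard all of the information in them. Each earlier zero has multiplied the components of the error, so the error records which parts of the spectrum have been neglected. Lemma 5.2 reads a small part of this record with $O(L\log\kappa)$ evaluations, and Lemma 5.5 shows that this is enough. Powering then turns each of those evaluations into a factor of the error polynomial.

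The argument does not rely on information hidden in the trailing digits of the iterates. The only property of the norm that it uses is Eq. 3, so the norm may change from cycle to cycle. The only property of the evaluations that it uses is Eq. 10, so they may be perturbed arbitrarily within that bound.

Theorem 5.1 has several limitations. The tolerance supplied by the proof is exponentially small in $1/\eta$, and the constants are far too large to guide an implementation. Differences of high order also suffer from cancellation. We report no numerical experiments and make no claim that POWEX is faster than SQUAREM in ordinary floating point arithmetic. Likewise, Theorem 4.1 concerns worst starting values and does not describe the typical behavior of SQUAREM.

Some mathematical questions remain. We do not know whether $T^{1+\eta}$ can be replaced by $O(T)$ with cycles of logarithmic length. The proof uses spectral projections, and so does not cover defective Jacobians. It also uses $\psi<\pi/2$ in an essential way, to keep the potential nonnegative on the negative axis.

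## 8 Summary and Conclusions

We have examined the premise that cycled extrapolation is about as accurate as pure extrapolation. For continuous schemes, which include MPE, RRE and their squares, it fails in the worst case unless the cycles have length at least of order $\sqrt\kappa$. For POWEX it holds locally, up to an arbitrarily small loss in the exponent and a polylogarithmic overhead, with cycles of logarithmic length. This is so for every diagonalizable Jacobian satisfying the sector condition, in any dimension, when the eigenvalues are specified to a fixed relative accuracy. The scheme requires only the basic fixed point step.

## References

[1] Calvetti, D., and Reichel, L. (1996), Adaptive Richardson iteration based on Leja points, *Journal of Computational and Applied Mathematics*, 71, 267-286.

[2] Chehab, J.P., Kemlin, G., Raydan, M., and Saad, Y. (2026), Eigenvector-based acceleration strategies for gradient-type methods, arXiv:2601.11145.

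[3] Dempster, A.P., Laird, N.M., and Rubin, D.B. (1977), Maximum likelihood from incomplete data via the EM algorithm, *Journal of the Royal Statistical Society B*, 39, 1-38.

[4] Driscoll, T.A., Toh, K.C., and Trefethen, L.N. (1998), From potential theory to matrix iterations in six steps, *SIAM Review*, 40, 547-578.

[5] Faddeev, D.K., and Faddeeva, V.N. (1963), *Computational Methods of Linear Algebra*, Freeman, San Francisco.

[6] Forsythe, G.E. (1968), On the asymptotic directions of the s-dimensional optimum gradient method, *Numerische Mathematik*, 11, 57-76.

[7] Gu, R. (2026), Doubly exponential convergence of the cyclic steepest descent method for strictly convex quadratics in arbitrary dimensions, arXiv:2609.25800.

[8] Kelner, J., Marsden, A., Sharan, V., Sidford, A., Valiant, G., and Yuan, H. (2022), Big-step-little-step: efficient gradient methods for objectives with multiple scales, *Proceedings of the 35th Conference on Learning Theory*.

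[9] Lepage-Saucier, N. (2021), Alternating cyclic extrapolation methods for optimization algorithms, arXiv:2104.04974.

[10] Lerman, G., and Zhang, T. (2026), When windowed Anderson acceleration converges faster, arXiv:2610.30073.

[11] Manteuffel, T.A. (1978), Adaptive procedure for estimating parameters for the nonsymmetric Tchebychev iteration, *Numerische Mathematik*, 31, 183-208.

[12] Meng, X.L. (1994), On the rate of convergence of the ECM algorithm, *The Annals of Statistics*, 22, 326-339.

[13] Meng, X.L., and Rubin, D.B. (1993), Maximum likelihood estimation via the ECM algorithm: a general framework, *Biometrika*, 80, 267-278.

[14] Nachtigal, N.M., Reichel, L., and Trefethen, L.N. (1992), A hybrid GMRES algorithm for nonsymmetric linear systems, *SIAM Journal on Matrix Analysis and Applications*, 13, 796-825.

[15] Nash, J. (1951), Non-cooperative games, *Annals of Mathematics*, 54, 286-295.

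[16] Pronzato, L., and Zhigljavsky, A. (2011), Gradient algorithms for quadratic optimization with fast convergence rates, *Computational Optimization and Applications*, 50, 597-617.

[17] Ransford, T. (1995), *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge.

[18] Raydan, M., and Svaiter, B.F. (2002), Relaxed steepest descent and Cauchy-Barzilai-Borwein method, *Computational Optimization and Applications*, 21, 155-167.

[19] Reichel, L. (1991), The application of Leja points to Richardson iteration and polynomial preconditioning, *Linear Algebra and Its Applications*, 154-156, 389-414.

[20] Robinson, J. (1951), An iterative method of solving a game, *Annals of Mathematics*, 54, 296-301.

[21] Smith, D.A., Ford, W.F., and Sidi, A. (1987), Extrapolation methods for vector sequences, *SIAM Review*, 29, 199-233.

[22] Varadhan, R., and Roland, Ch. (2004), Squared extrapolation methods (SQUAREM): a new class of simple and efficient numerical schemes for accelerating the convergence of the EM algorithm, Johns Hopkins University, Department of Biostatistics Working Paper 63.

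[23] Varadhan, R., and Roland, Ch. (2008), Simple and globally convergent methods for accelerating the convergence of any EM algorithm, *Scandinavian Journal of Statistics*, 35, 335-353.

[24] Zhou, Y., Gu, R., and Yuan, Y. (2026), Structured spectral step-sizes and rebound-aware ordering for gradient methods, arXiv:2606.25311.
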